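\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lJ}{\underline{J}}

\title{Safe Reinforcement Learning in Kernel Predictive State Representations without a Model Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies safe reinforcement learning (RL) in partially observable systems with infinite observation and action spaces. We assume that a kernel mean embedding of future observations determines the future in a stable way, which is a quantitative form of undercompleteness, and that this embedding is linear in finitely many action features. We show that any finite class $\Pi$ of history-dependent policies can then be learned under safety constraints. The number of episodes is polynomial in the horizon, the action dimension and the stability constant, and logarithmic in $|\Pi|$ and in the number of constraints. No model class, class of link functions or exploratory dataset is required, and the kernel may have infinite dimension. With accuracy $\eps$ and safety margin $\zeta$, the sample complexity scales as $\log|\Pi|/\eps^2$ for an $\eps$-feasible output, $\log|\Pi|/(\zeta^2\eps^2)$ for a feasible output, and $\log|\Pi|/(\zeta^3\eps^2)$ when every training episode must be safe too. We prove that all three rates are optimal up to logarithmic factors.
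\end{abstract}

\section{Introduction}
An agent that cannot see the state of its environment must judge both reward and risk from its past observations. Predictive state representations (PSRs) \cite{lss} summarize that past by predictions of the future. Embedding the predictions in a reproducing kernel Hilbert space (RKHS) \cite{bgg} makes them available for continuous observations, where a likelihood may be impossible to estimate.

Cheng, Chen, Varga and Hu \cite{source} brought this representation to safe RL. Their main result (Theorem 4 there) states that an $\eps$-suboptimal policy violating the constraints by at most $\eps$ can be found from polynomially many samples. The stated sample size is of order $(n_1n_2)^2n_3\log^3(2/\delta)$, where $n_1,n_2,n_3$ are the feature dimensions of observation sequences, action sequences and histories. The data must have well-conditioned feature covariances. The dependence on $\eps$ is left implicit, and the underlying operator bound decays as the fourth root of the sample size. Other guarantees for PSRs handle exploration, but they need a class of bounded complexity that contains the true model or the true link functions. This leads to the following question.
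\begin{center}
\textit{Is a stable kernel embedding enough for safe learning, with nothing else known about the observations?}
\end{center}
We show that it is, and we determine the price of safety in this setting.

\textbf{Related work.} Jin et al.\ \cite{jin} gave a sample-efficient algorithm for tabular undercomplete partially observable Markov decision processes (POMDPs). Cai, Yang and Wang \cite{cai} allowed infinitely many observations, with observation laws that are mixtures of finitely many known distributions. For PSRs \cite{zhan,omle,cbm}, the sharpest general bound we know is due to Chen, Bai and Mei \cite{cbm}. Under their B-stability condition it is polynomial in the structural parameters and proportional to $\log\cN_\Theta/\eps^2$, where $\cN_\Theta$ is a covering number of a class containing the true model. Uehara et al.\ \cite{uehara} compete with a given class of finite-memory policies, provided that a given function class contains the link functions of all of them. Our stability assumption is a kernel form of B-stability, phrased through their link functions. The difference is that our bound involves the size of the policy class only.

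Known negative results point the other way. Learning with only a policy class needs exponentially many samples in low-rank MDPs and related models \cite{sekhari,kls}. Offline evaluation of history-dependent policies in revealing POMDPs is exponentially hard if the policy is queried only on observed trajectories \cite{zj}. The known embedding avoids the first obstacle. We avoid the second by querying policies on histories spliced from different episodes.

For constrained MDPs, the gap between approximate and exact feasibility was quantified in \cite{vys}, and safe exploration from a known baseline was studied in \cite{liu}. For constrained POMDPs, Zaccaria et al.\ \cite{zac} recently bounded the average suboptimality and violation in the tabular discounted setting under filter stability. They name last-iterate guarantees with safe exploration as an open direction.

The contributions of this paper are:
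\begin{itemize}
\item an algorithm that evaluates any finite family of history-dependent policies and payoffs, at a cost logarithmic in the size of the family and free of any complexity measure of the observation laws (Theorem~\ref{thm:eval});
\item a safe learning guarantee with no dependence on $n_1$ or $n_3$, one-step action features in place of $n_2$, no coverage assumption, and exact feasibility of the output and of all training episodes (Theorem~\ref{thm:main});
\item lower bounds that match jointly in $\eps$, $\zeta$ and $\log|\Pi|$, and show that safe exploration costs an additional factor $1/\zeta$ (Theorem~\ref{thm:lower}).
\end{itemize}

Several tools are borrowed. We estimate operators by instrumental regression as in \cite{hefny}, and we measure exploration by Bellman errors and a determinant potential as in \cite{jiang,aps}. Optimism by taking the best of several batches is the idea of Cassel, Levy and Mansour \cite{clm}, and our sparse corrections use Maurey's sampling argument \cite{pisier}. The lower bound adapts the combination lock with a revealing action of Chen et al.\ \cite{lower}. A cap on informative actions imposed by safety also appears in the lower bound of \cite{select}.

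\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for a Hilbert norm, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The variation of a signed or vector measure $\nu$ is $|\nu|$, and its total mass is $\|\nu\|_1$. All spaces are standard Borel and all maps are measurable. The letters $c,C$ without subscripts denote absolute positive constants. The symbol $\tilde O$ hides powers of logarithms of the problem parameters. The numbers of policies and constraints enter these hidden factors only through an iterated logarithm.

\subsection{Partially Observable Systems and Tests}
An episode has $H\ge2$ steps. The \emph{history} at step $t$ is $\tau=(o_1,a_1,\dots,o_{t-1},a_{t-1})$. The system draws $o_t\in\cO$ from an unknown kernel $\PP(\cdot\mid\tau)$, and a \emph{policy} draws $a_t\in\cA$ from a kernel depending on $(\tau,o_t)$. The learner interacts with the system only by running episodes from the start.

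A \emph{test} at step $t$ is an experiment that begins at that step, chooses actions, and returns an output. It may use $o_t,o_{t+1},\dots$ and private randomness, but not $\tau$. We write $\PP^\sigma(\cdot\mid\tau)$ for the law of the output of the test $\sigma$.

A \emph{payoff} is a known function $F$ of the whole trajectory with values in $[0,1]$. Observed rewards and risks are treated as part of the observations. A \emph{query} is a pair $(\pi,F)$, and its value is $J(\pi,F)=\E^\pi[F]$.

\subsection{Safe Reinforcement Learning}
We are given a finite policy class $\Pi$, a reward payoff $F_0$, risk payoffs $F_1,\dots,F_N$, and thresholds $\bar C_i$. A mixture $\rho\in\Delta(\Pi)$ draws one policy at the start of an episode. Put $V(\rho)=\E_{\pi\sim\rho}J(\pi,F_0)$ and $C_i(\rho)=\E_{\pi\sim\rho}J(\pi,F_i)$. The benchmark is
\begin{equation}\label{eq:goal}
V^*=\max\{V(\rho):\ \rho\in\Delta(\Pi),\ C_i(\rho)\le\bar C_i\text{ for all }i\in[N]\},
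\end{equation}
and we assume this problem is feasible. A mixture has \emph{margin} $\zeta\in(0,1]$ if $C_i\le\bar C_i-\zeta$ for all $i$. An episode is \emph{safe} if the randomized policy used in it satisfies all $N$ constraints. As in \cite{source,liu}, the constraints concern expected risks.

\section{Kernel Mean Embedding of PSRs}
\subsection{PSR in RKHS}
For each $t\in[H]$ the learner knows one test, called the \emph{probe}, whose output $Z_t$ lies in the unit ball of a separable Hilbert space. For example, $Z_t$ may be the feature $\phi(o_t)$ of a bounded kernel, or a tensor product of features of the next several actions and observations. The \emph{predictive state} is
\[
q(\tau)=\E[Z_t\mid\tau],
\]
and $\cV_t$ is the span of the predictive states at step $t$. Neither $q$ nor $\cV_t$ is known.

\begin{assumption}[Kernel undercompleteness]\label{as:link}
A constant $\Lambda\ge1$ is known with the following property. For every $t\in[H]$ and every test at step $t$ with output $X\in[-1,1]$, there is a vector $g$ with $\|g\|\le\Lambda$ such that $\E[X\mid\tau]=\ip{g}{q(\tau)}$ for all $\tau$.
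\end{assumption}

\begin{assumption}[Linear action features]\label{as:act}
There are known actions $a^{(1)},\dots,a^{(A)}$ and known functions $c_b:\cA\to[-1,1]$ such that $q(\tau,o,a)=\sum_{b\in[A]}c_b(a)\,q(\tau,o,a^{(b)})$ for all $o$, $a$ and all histories $\tau$ at steps $t<H$.
\end{assumption}

Applying Assumption~\ref{as:link} to the constant output $1$ shows that $\sum_bc_b(a)=1$.

\medskip\noindent\textbf{Remark.}
\begin{itemize}
\item Assumption~\ref{as:act} is automatic when $|\cA|=A$. It also holds if $q(\tau,o,a)$ is linear in a known feature $\psi(a)$ whose range is compact and spans $\R^A$. Choose the $a^{(b)}$ to maximize the absolute determinant of their features and use Cramer's rule \cite{ak}.
\item In a POMDP, suppose $\|\int\E[Z_t\mid s_t=s]\,\nu(ds)\|\ge\alpha\|\nu\|_1$ for all $\nu$ in the span of the beliefs. Then the mean of a $[-1,1]$-valued test is a linear functional of $q$ of norm at most $1/\alpha$, so $\Lambda=1/\alpha$ works. With $S$ latent states and an embedded emission operator of smallest singular value $\alpha'$, one can take $\Lambda=\sqrt S/\alpha'$.
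\item For instance, let two latent states emit \emph{arbitrary} laws on $[0,1]$ whose means differ by at least $\alpha$. The probe $(1,o_t)/\sqrt2$ gives $\Lambda=O(1/\alpha)$. This family has no finite cover in total variation, so bounds based on a model class say nothing about it.
\end{itemize}

\subsection{Reduction to Finite Dimension}
Undercompleteness already bounds the rank of the system.

\begin{lemma}[Rank and variation]\label{lem:rank}
Let $\Gamma=2\Lambda^2$. Then $\dim\cV_t\le\Gamma$. For every test $\sigma$ at step $t$ there is a $\cV_t$-valued measure $\bP$ with $\|\bP\|_1\le\Gamma$ such that $\PP^\sigma(\cdot\mid\tau)=\ip{\bP(\cdot)}{q(\tau)}$ for all $\tau$.
\end{lemma}

\begin{lemma}[Compression of the probe]\label{lem:sketch}
Without using any episodes, the learner can draw new probes with values in a finite subset $\cZ$ of the unit ball of $\R^p$, where $p=O(\Lambda^2+\log H)$ and $\log|\cZ|=O(p\log p)$. Every element of $\cZ$ has first coordinate $1/2$. With probability at least $7/8$, the new probes satisfy both assumptions with $12\Lambda$ in place of $\Lambda$.
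\end{lemma}

The proofs are in Appendix~\ref{app:psr}. In the construction and analysis of the algorithm we use the compressed probes, and $\Lambda,\Gamma,q,\cV_t$ refer to them. Let $\one=2e_1$, so that $\ip{\one}{q(\tau)}=1$. Let $Z_{H+1}$ be a fixed element of $\cZ$. Assumption~\ref{as:act} then holds for $t=H$ too.

\section{Forward Operators and Link Functions}
We append an independent uniform random variable to each observation. This preserves both assumptions, since tests may randomize, and it lets us take the policy in every query to be deterministic. Under such a policy a history is determined by its observations. We call $\tau\in\cO^{t-1}$ a \emph{node} at step $t$, and write $q(\tau)$, $\pi(\tau,o)$ and $F(\tau)$ accordingly.

\subsection{Operators}
The \emph{segment test} at step $t$ observes $o=o_t$, plays $a^{(b)}$ for a uniform $b\in[A]$, and runs the probe at step $t+1$ with outcome $z$. Its output is $y=(o,b,z)$. Let $\bP_t$ be its vector measure from Lemma~\ref{lem:rank}, and let $\nu_t$ be the $o$-marginal of $|\bP_t|$. For a bounded function $u(y)$ and a set $E\subset\cO$ define
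\[
T_tu=\int u\,d\bP_t\in\cV_t,\qquad T_t^Eu=T_t(u\,\ind\{o\in E\}).
\]
Thus $\ip{T_tu}{q(\tau)}=\E[u(y)\mid\tau]$. For $a:\cO\to\cA$ and bounded $g:\cO\to\R^p$, put
\[
u[a,g](o,b,z)=A\,c_b(a(o))\,\ip{g(o)}{z}.
\]
Assumption~\ref{as:act} gives the Bellman identity
\begin{equation}\label{eq:bellman}
\ip{T_tu[a,g]}{q(\tau)}=\int\ip{g(o)}{q(\tau,o,a(o))}\,\PP(do\mid\tau).
\end{equation}

\subsection{Value and Risk Link Functions}
Call $g\in\R^p$ a \emph{link vector} at step $t$ if some test with output in $[-1,1]$ has conditional mean $\ip{g}{q(\tau)}$ for all histories $\tau$. Let $G_t$ be the closure of the set of link vectors. A backup may enlarge Euclidean norms, but it preserves the sets $G_t$. This is what keeps errors from growing exponentially with $H$.

\begin{lemma}[Stability of link functions]\label{lem:stable}
The set $G_t$ is convex and contains $\one$ and the unit ball. For $t\le H$, every element of $G_t\cap\cV_t$ has norm at most $\Lambda$. If $r>0$, $g$ is bounded, and $g(o)\in rG_{t+1}$ for all $o$, then $T_tu[a,g]\in rG_t$.
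\end{lemma}

The sets $G_t$ are unknown and appear only in the analysis.

\section{Main Algorithm and Theorems}
Fix an accuracy $\eps\in(0,1)$ and a finite set $\cQ$ of queries. By at most doubling $\cQ$, we assume that it contains $(\pi,1-F)$ whenever it contains $(\pi,F)$.

\subsection{Estimation of Operators}\label{sec:est}
\textbf{Parameters.} Put $U=3A\Lambda$ and $\gamma=1/(2H)$. For $\kappa>0$, let $k$ be the least positive integer with $2^k>(1+k/\kappa^2)^p$, and put $D=2\Gamma+k$. Take $\kappa$ to be the largest power of $1/2$ such that
\begin{equation}\label{eq:eta}
\eta:=DU\kappa\le\frac{\eps}{40Hp}.
\end{equation}
In particular $U\kappa\le\gamma/4$. With $\iota=\log(AH\Lambda\log(e|\cQ|)/\eps)$ and a large constant $C$, set
\begin{gather*}
\beta=\frac{\kappa^2}{18(4HU\Gamma)^H},\qquad
m=\Big\lceil128\Big(\frac{DU}{\gamma}\Big)^2\log\frac{128}{\beta\kappa}\Big\rceil,\\
L=\big\lceil C(\log|\cQ|+(H+k)p\iota)\big\rceil,\qquad n=Lm/\kappa^2.
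\end{gather*}

\textbf{Anchors.} Fix a step $t$ and drop it from the notation. An \emph{anchor} is a triple $(\pi,f,\hat x)$ consisting of a policy, a weight $f:\cO^{t-1}\to[-1,1]$, and a vector with $\|\hat x\|\le1$. It is \emph{accurate} if $\|\hat x-x\|\le\kappa/\sqrt k$, where $x=\E^\pi[f(\tau)q(\tau)]$. A \emph{blank} anchor has $f=0$ and $\hat x=0$. The learner keeps a list of $k$ anchors for each step, and puts
\[
\Sigma=\kappa^2I+\sum_{j\in[k]}\hat x_j\hat x_j^\top.
\]
Note that $\|v\|\le\|v\|_\Sigma/\kappa$.

\textbf{Regression.} A \emph{draw} is one episode: choose $j\in[k]$ uniformly, follow $\pi_j$ to a node $\tau$ at step $t$, and run the segment test to obtain $y$. Let $\mu$ be the law of the component $o$ of $y$. Define
\[
\xi(u)=k\,f_j(\tau)\,u(y)\,\Sigma^{-1}\hat x_j,\qquad Su=\E\,\xi(u).
\]
Since $\|\hat x_j\|_{\Sigma^{-1}}\le1$, we have $\|\xi(u)\|_\Sigma\le k|u(y)|$. A \emph{sample} consists of $n$ independent draws, split into $L$ batches of size $m/\kappa^2$. Let $\hat T_\ell u$ be the average of $\xi(u)$ over batch $\ell$, and let $\hat Tu$ be its average over the whole sample.

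\textbf{Sparse corrections.} Regression is uninformative in directions that the anchors miss. We account for these directions with a finite family of corrections. Let $\cN$ be a $\kappa^2$-net, in $\|\cdot\|_\Sigma$, inside the ellipsoid $\{\|v\|_\Sigma\le D\kappa\}$, with $|\cN|\le(3D/\kappa)^p$. An index
\[
\theta=\big(\ell,(j_i,b_i,z_i,v_i)_{i\in[m]}\big)\in\Theta:=[L]\times([n]\times[A]\times\cZ\times\cN)^m
\]
defines the candidate operator
\begin{equation}\label{eq:cand}
T_\theta u=\hat T_\ell u+\frac1m\sum_{i=1}^m u(o^{(j_i)},b_i,z_i)\,v_i,
\end{equation}
where $o^{(j)}$ is the observation at step $t$ in the $j$th draw. The point of this construction is that $\log|\Theta|=O(mp\iota)$ is only polylogarithmic in $1/\eps$. We will also use the crude bound
\begin{equation}\label{eq:crude}
\|T_\theta u-g\|\le kU/\kappa+DU+3\Lambda\le3DU/\kappa\qquad\text{if }|u|\le U,\ \|g\|\le3\Lambda.
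\end{equation}

\textbf{Link functions.} Take independent samples at all $H$ steps. For a query $(\pi,F)$ and indices $\theta_1,\dots,\theta_H$, start from $g_{H+1}(\tau)=F(\tau)\one$ and work backwards. At a node $\tau$ at step $t$, let $u_\tau=u[\pi(\tau,\cdot),g_{t+1}(\tau,\cdot)]$. The node is \emph{accepted} if
\begin{equation}\label{eq:accept}
\|T_{\theta_t}u_\tau\|\le3\Lambda\quad\text{and}\quad\|T_{\theta_t}u_\tau-\hat Tu_\tau\|_\Sigma\le3\eta.
\end{equation}
Set $g_t(\tau)=T_{\theta_t}u_\tau$ at accepted nodes and $g_t(\tau)=\one$ at rejected nodes. Then $\|g_t\|\le3\Lambda$ and $|u_\tau|\le U$ everywhere. Let $q_1$ be the initial predictive state and $\hat q_1$ the average of $n$ independent probes at step $1$. Define
\begin{equation}\label{eq:lower}
\lJ(\pi,F)=\min_{\theta_1,\dots,\theta_H}\ip{g_1}{\hat q_1}.
\end{equation}

\subsection{Error Bound and Sample Complexity}
Assumptions~\ref{as:link} and \ref{as:act} are in force throughout. Proofs not given here are in Appendix~\ref{app:main}.

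\begin{theorem}[Error bound of the forward operator]\label{thm:op}
Fix a step and a list of accurate anchors. There is a set $E\subset\cO$, not depending on the sample, such that $\mu(E^c)\le\kappa$ and
\begin{equation}\label{eq:bias}
\|Tu-Su\|_\Sigma\le\eta,\qquad\|T^Eu-Su\|_\Sigma\le\eta\qquad\text{whenever }|u|\le U.
\end{equation}
Before drawing the sample, fix functions $|u_\tau|\le U$, vectors $\|w(\tau)\|\le1$, and probability measures $P,Q$ on the nodes.
\begin{itemize}
\item[(a)] Except with probability $2\beta^{-1}e^{-Lm/8}$, we have $\|\hat Tu_\tau-Su_\tau\|_\Sigma\le\eta$ outside a set of $Q$-measure at most $\beta$.
\item[(b)] Except with probability $3e^{-L/32}$, some $\theta\in\Theta$ satisfies $\|T_\theta u_\tau-T^Eu_\tau\|_\Sigma\le\gamma\kappa$ outside a set of $Q$-measure at most $2\beta$, and also
\[
\int\ip{T_\theta u_\tau-T^Eu_\tau}{w(\tau)}\,P(d\tau)\le4\eta.
\]
\end{itemize}
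\end{theorem}

The candidate in (b) has only coarse Euclidean accuracy $\gamma$, which suffices for stability. Its error in one prescribed direction is at most $4\eta$, whether or not the anchors cover that direction.

\begin{theorem}[One-sided error bound of the link functions]\label{thm:valid}
Suppose all anchors are accurate. For each query, except with probability $H(2\beta^{-1}e^{-Lm/8}+3e^{-L/32})+2e^{-Lm/8}$,
\[
\lJ(\pi,F)\le J(\pi,F)+6H\eta.
\]
\end{theorem}

\begin{theorem}[Error bound of the value and risk functions]\label{thm:eval}
Let $\delta\in(0,1/2]$. The algorithm of Section~\ref{sec:alg} uses
\[
\tilde O\Big(A^4H^7\Lambda^{18}\,\big(\log|\cQ|+H\Lambda^2+\Lambda^4\big)\,\frac{\log(1/\delta)}{\eps^2}\Big)
\]
episodes. With probability at least $1-\delta$, its estimates satisfy $|\hat J(\pi,F)-J(\pi,F)|\le\eps$ for all $(\pi,F)\in\cQ$.
\end{theorem}

\begin{theorem}[$\eps$-suboptimal safe policy without a model class]\label{thm:main}
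Let $\eps\in(0,1)$, $\delta\in(0,1/2]$ and
\[
K_0=A^4H^7\Lambda^{18}\,\big(\log((N+1)|\Pi|)+H\Lambda^2+\Lambda^4\big)\log(1/\delta).
\]
In each of the following cases there is an algorithm whose output $\hat\rho\in\Delta(\Pi)$, with probability at least $1-\delta$, satisfies $V(\hat\rho)\ge V^*-\eps$ and the stated risk bound for all $i\in[N]$.
\begin{itemize}
\item[(i)] With $\tilde O(K_0/\eps^2)$ episodes, $C_i(\hat\rho)\le\bar C_i+\eps$.
\item[(ii)] If some mixture has a known margin $\zeta$, then with $\tilde O(K_0/(\zeta^2\eps^2))$ episodes, $C_i(\hat\rho)\le\bar C_i$.
\item[(iii)] If such a mixture $\rho_0$ is itself known, then with $\tilde O(K_0/(\zeta^3\eps^2))$ episodes, $C_i(\hat\rho)\le\bar C_i$. Moreover, with probability one, every episode is safe.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:eval} to all pairs $(\pi,F_i)$ with an accuracy $\eps'$ chosen below. By linearity, the resulting $\hat V$ and $\hat C_i$ are $\eps'$-accurate on all of $\Delta(\Pi)$. Let $\rho^*$ attain \eqref{eq:goal}.

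(i) Take $\eps'=\eps/2$ and maximize $\hat V$ subject to $\hat C_i\le\bar C_i+\eps'$. The mixture $\rho^*$ is admissible, so the maximizer loses at most $2\eps'$ in value and in each constraint.

(ii) Take $\eps'=\zeta\eps/4$ and maximize $\hat V$ subject to $\hat C_i\le\bar C_i-\eps'$. Every admissible mixture is truly feasible. If $\rho_0$ has margin $\zeta$, then $(1-\eps/2)\rho^*+(\eps/2)\rho_0$ has margin $2\eps'$ and is admissible. Hence $V(\hat\rho)\ge V^*-\eps/2-2\eps'\ge V^*-\eps$.

(iii) Run (ii) with confidence parameter $\delta/2$, and let $K\ge4\log(2/\delta)$ bound its number of episodes. In each episode, perform the next experiment it requests with probability $\zeta$, and otherwise play $\rho_0$. The expected risk is at most $(1-\zeta)(\bar C_i-\zeta)+\zeta\le\bar C_i$. By Chernoff's bound, $\lceil2K/\zeta\rceil$ episodes contain $K$ experiments except with probability $e^{-K/4}\le\delta/2$.
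\end{proof}

The guarantee in \cite{source} is stated for every initial history, using predictions that are linear in well-conditioned history features. The same uniformity holds here under that additional structure.

\begin{corollary}[All initial histories]\label{cor:hist}
Let $o_1=h$ record an initial history with a known feature $\varphi(h)$ in the unit ball of $\R^{d}$, and let $\Sigma_0=\E[\varphi\varphi^\top]\succeq\gamma_0I$ for a known $\gamma_0>0$. Suppose each $\E^\pi[F_i\mid o_1=h]$, $\pi\in\Pi$, is linear in $\varphi(h)$. Then, with $\tilde O(\gamma_0^{-5})$ times as many episodes, parts (i) and (ii) of Theorem~\ref{thm:main} hold simultaneously for all conditional problems given $o_1=h$ that meet their feasibility or margin hypothesis.
\end{corollary}

\begin{proof}
Write $\E^\pi[F_i\mid h]=\ip{w}{\varphi(h)}$. Then $\Sigma_0w=\E^\pi[\varphi F_i]=:v$, $\|w\|\le\gamma_0^{-1/2}$, and $d\le1/\gamma_0$. Evaluate the payoffs $(1+\varphi_jF_i)/2$ and $(1+\varphi_j\varphi_l)/2$ to accuracy $s=\eps'\gamma_0^{5/2}/8$. This gives $\|\hat v-v\|\le2s\gamma_0^{-1/2}$ and $\|\hat\Sigma_0-\Sigma_0\|\le2s/\gamma_0\le\gamma_0/2$. Hence $\hat w=\hat\Sigma_0^{-1}\hat v$ satisfies
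\[
\|\hat w-w\|\le(2/\gamma_0)\big(2s\gamma_0^{-1/2}+2s\gamma_0^{-3/2}\big)\le\eps'.
\]
Now solve the linear program of Theorem~\ref{thm:main} separately for each $h$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\zeta\in(0,1/4]$ and $\eps\in(0,1/16]$, and let $M\ge1$ and $\ell\ge C\log(1/(\zeta\eps))$ be integers. There is a family of systems with $H=\ell+1$, $A=4$, $\Lambda=3$ and $N=1$, sharing the probes, the payoffs, a class of $|\Pi|=2^{\ell M}+1$ policies and a known policy of margin $\zeta$, with the following property. A learner that succeeds with probability at least $2/3$ on every member needs at least
\[
c\,\frac{\log|\Pi|}{\zeta^2\eps^2}\ \text{ episodes for task (ii),}\qquad c\,\frac{\log|\Pi|}{\zeta^3\eps^2}\ \text{ episodes for task (iii).}
\]
For $\zeta=1/4$ it needs at least $c\log|\Pi|/\eps^2$ episodes for task (i). These bounds hold even if the output may lie outside $\Delta(\Pi)$ and safety in (iii) is required only on the success event.
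\end{theorem}

Taking $\ell$ of order $\log(1/(\zeta\eps))$ shows that each rate in Theorem~\ref{thm:main} is optimal in $(\eps,\zeta,\log|\Pi|)$ up to logarithmic factors.

\subsection{Details of the Algorithm}\label{sec:alg}
Compress the probes by Lemma~\ref{lem:sketch}, fill all $H$ lists with blank anchors, and repeat the following round with fresh episodes.
\begin{enumerate}
\item \textbf{Evaluate.} Draw a sample at each step, estimate $\hat q_1$, and compute \eqref{eq:lower} for all queries. If $\lJ(\pi,F)+\lJ(\pi,1-F)\ge1-\eps$ for every query, stop and return $\hat J=\lJ+\eps/2$. Otherwise fix a query $(\pi,F)$ for which this fails.
\item \textbf{Propose weights.} At each step, give the blank anchors the policy $\pi$ and draw a second sample, with candidate operators $T'_\theta$. For each of $F$ and $1-F$, take the functions $g_t,u_\tau$ attaining \eqref{eq:lower}. Let $\alpha_t(\tau)$ indicate that $\tau$ and all its prefixes are accepted. For $t\in[H]$ and $\theta\in\Theta$ put
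\[
\Delta_{t,\theta}(\tau)=\alpha_t(\tau)\big(T'_\theta u_\tau-g_t(\tau)\big).
\]
Propose as weights at step $t$ the $p$ coordinates of
\begin{equation}\label{eq:weights}
\frac{\Sigma^{1/2}\Delta_{t,\theta}(\tau)}{6\eta}\ \ind\{\|\Delta_{t,\theta}(\tau)\|_\Sigma\le6\eta\}.
\end{equation}
\item \textbf{Add an anchor.} For each $t$, run $n$ episodes that follow $\pi$ until step $t$ and then run the probe. For each proposed weight $f$, let $\hat x$ be the average of $f(\tau)Z_t$. Choose the step and weight with the largest $\|\hat x\|_{\Sigma^{-1}}$, and replace one blank in that step's list by $(\pi,f,\hat x)$.
\end{enumerate}
A run is aborted, with arbitrary output, if a list runs out of blanks. We perform $O(\log(1/\delta))$ independent runs and return the median estimate for each query.

\section{Conclusion}
A stable kernel embedding with linear action features suffices for safe learning over any finite class of history-dependent policies, and the optimal dependence on accuracy, margin and class size is now known up to logarithms. The result is statistical: the algorithm enumerates $\Pi$ and the candidate operators and is not computationally efficient. The powers of $A$, $H$ and $\Lambda$ are not optimized, and they are larger than those of \cite{cbm} when a small realizable model class is available. Assumption~\ref{as:link} asks for one norm bound over all bounded tests. It therefore forces finite rank and does not cover general linear-Gaussian systems, which \cite{source} discusses as an example. Extending the result to approximate link functions is a natural next step.

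\appendix
\section{Properties of Kernel PSRs}\label{app:psr}
\subsection{Proof of Lemma~\ref{lem:rank}}
The argument is the Gaussian averaging behind the little Grothendieck theorem. For $x=\sum_i\lambda_iq(\tau_i)\in\cV_t$ put $\nu_x=\sum_i\lambda_i\PP^\sigma(\cdot\mid\tau_i)$. If $|u|\le1$, applying $u$ to the output of $\sigma$ gives a test, so $|\int u\,d\nu_x|\le\Lambda\|x\|$ by Assumption~\ref{as:link}. Hence $x\mapsto\nu_x$ is well defined and linear, and $\|\nu_x\|_1\le\Lambda\|x\|$.

Let $e_1,\dots,e_d$ be orthonormal in $\cV_t$, and put $\bP=\sum_ie_i\nu_{e_i}$. Write $d\bP=v\,d|\bP|$ with $\|v\|=1$. For a standard Gaussian vector $x$ in the span of the $e_i$,
\[
\sqrt{2/\pi}\,\|\bP\|_1=\E\int|\ip{v}{x}|\,d|\bP|=\E\|\nu_x\|_1\le\Lambda\sqrt d.
\]
When $\sigma$ is the probe, $\int z\,\nu_x(dz)=x$, and so $d=\int\ip{z}{v(z)}\,d|\bP|\le\|\bP\|_1$. Therefore $d\le\pi\Lambda^2/2$. For a general test, take the $e_i$ to be a basis of $\cV_t$. The display then gives $\|\bP\|_1\le\pi\Lambda^2/2\le\Gamma$. \qed

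\subsection{Proof of Lemma~\ref{lem:sketch}}
Let $p'=\lceil C(\Lambda^2+\log H)\rceil\ge64\Gamma$. In a fixed orthonormal basis put $Wz=\sum_iz_iW_i$, where the $W_i\sim N(0,I_{p'}/p')$ are independent. For each $z$ the series converges almost surely and in $L^2$. Let $\Psi(z)=Wz$ if the series converges and $\|Wz\|\le2$, and let $\Psi(z)=0$ otherwise. Round each coordinate of $\Psi(Z_t)$ at random, without bias, to an adjacent multiple of $1/\sqrt{p'}$. The result $\bar Z_t$ has norm at most $3$. The new probe is $(1/2,\bar Z_t/6)\in\R^{p}$, with $p=p'+1$. It has norm at most $1$ and at most $(6\sqrt{p'}+1)^{p'}$ possible values.

We use two Gaussian bounds \cite{ds}. On a subspace of dimension $d$, the smallest singular value of $W$ is at least $1-\sqrt{d/p'}-s$ except with probability $e^{-p's^2/2}$. For $\|z\|\le1$, we have $\PP(\|Wz\|>2)\le e^{-p'/2}$.

Let $\bP$ be the vector measure of the original probe at step $t$. The first bound gives $\|Wx\|\ge\frac34\|x\|$ on $\cV_t$ except with probability $e^{-p'/128}$. The second bound, with the Cauchy--Schwarz and Markov inequalities, gives
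\[
\int\|Wz\|\,\ind\{\|Wz\|>2\}\,|\bP|(dz)\le\tfrac14
\]
except with probability $4\Gamma e^{-p'/4}$. For large $C$, both hold at all steps with probability at least $7/8$.

Passing to the limit from partial sums shows that, almost surely, $\int Wz\,\nu_x(dz)=Wx$ for all $x\in\cV_t$. Thus the linear map $x\mapsto\int\Psi\,d\nu_x$ shrinks norms on $\cV_t$ by at most a factor $2$. The new predictive state is therefore a linear image of the old one, under a map that shrinks norms by at most a factor $12$. Linearity preserves Assumption~\ref{as:act}. Composing each link functional with the inverse map gives Assumption~\ref{as:link} with constant $12\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
Randomizing between tests gives convexity. The constant test gives $\one\in G_t$, and the output $\ip{g}{Z_t}$ gives every $g$ with $\|g\|\le1$. The projection of a link vector onto $\cV_t$ is determined by its test, so it has norm at most $\Lambda$ by Assumption~\ref{as:link}. This bound passes to the closure.

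For the last claim, scale so that $r=1$. Suppose first that $g$ takes countably many values, each a link vector. Consider the test that observes $o$, plays $a(o)$, and then runs the test belonging to $g(o)$. By \eqref{eq:bellman}, $T_tu[a,g]$ is a link vector for this test. In general, fix a countable dense set of link vectors and replace $g(o)$ by the first one within distance $s$. This changes $T_tu[a,g]$ by at most $A\Gamma s$. Let $s\to0$. \qed

\section{Main Proofs}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:op}}
\textbf{Bias.} Let $X$ and $\hat X$ have columns $x_j$ and $\hat x_j$. Accuracy gives $\|\hat X-X\|\le\kappa$, and the definition of $\xi$ gives $Su=\Sigma^{-1}\hat XX^\top Tu$. Put $B=I-\Sigma^{-1}\hat XX^\top$. Since $\Sigma B=\kappa^2I+\hat X(\hat X-X)^\top$ and $\|\Sigma^{-1/2}\hat X\|\le1$,
\[
\|Bv\|_\Sigma\le2\kappa\|v\|.
\]
Hence $\|Tu-Su\|_\Sigma=\|BTu\|_\Sigma\le2\kappa\Gamma U\le\eta$.

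Predictive states have norm at most $1$, so $\mu\le\nu$. Define $E=\{d\mu/d\nu\ge\kappa/\Gamma\}$. Then $\mu(E^c)\le\kappa$, and $\nu\le(\Gamma/\kappa)\mu$ on $E$. The operator $S$ is integration against $\mathbf S=(I-B)\bP$. By the bound on $\xi$, the variation of $\mathbf S$ in $\|\cdot\|_\Sigma$ is at most $k$ times the law of $y$ in a draw. The operator $T^E-S$ is integration against
\[
\mathbf R=\ind_E\,B\bP-\ind_{E^c}\,\mathbf S.
\]
The $o$-marginal of its variation $|\mathbf R|_\Sigma$ is at most $2\kappa\ind_E\nu+k\ind_{E^c}\mu$. This measure has mass at most $D\kappa$ and is dominated by $D\mu$. The bound on the mass completes the proof of \eqref{eq:bias}.

\textbf{Part (a).} The variable $\xi(u_\tau)-Su_\tau$ is centered and has $\Sigma$-norm at most $2DU$. For fixed $\tau$, Lemma~\ref{lem:pinelis} bounds the failure probability by $2e^{-n\kappa^2/8}=2e^{-Lm/8}$. Integrate over $Q$ and apply Markov's inequality.

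\textbf{Part (b): choice of the batch.} Call batch $\ell$ \emph{good} if
\begin{equation}\label{eq:goodbatch}
Q\{\|\hat T_\ell u_\tau-Su_\tau\|_\Sigma>\gamma\kappa/2\}\le\beta
\quad\text{and}\quad
\int\ip{\hat T_\ell u_\tau-Su_\tau}{w}\,dP\le\eta.
\end{equation}
For fixed $\tau$, the deviation in the first condition has probability at most $2\exp(-m\gamma^2/(32D^2U^2))\le\beta\kappa/64$. So that condition fails with probability at most $\kappa/64$. The integral is an average of $m/\kappa^2$ independent centered variables bounded by $2DU/\kappa$. By Lemma~\ref{lem:small}, it is at most $2\eta/m\le\eta$ with probability at least $1/16$. Each batch is thus good with probability at least $1/32$, and a good batch exists except with probability $e^{-L/32}$.

\textbf{Part (b): choice of the correction.} Fix any $(b_0,z_0)\in[A]\times\cZ$. Add to $|\mathbf R|_\Sigma$ the multiple of $\mu\otimes\delta_{(b_0,z_0)}$ that makes its mass exactly $D\kappa$, and normalize to a probability measure $\varrho$. The $o$-marginal $\varrho_o$ is at most $(2/\kappa)\mu$, and $v=d\mathbf R/d\varrho$ satisfies $\|v\|_\Sigma\le D\kappa$.

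The following rejection sampling is used only in the proof. Keep each sampled observation $o^{(j)}$ with probability $\frac\kappa2\frac{d\varrho_o}{d\mu}(o^{(j)})$. Complete each kept observation with a pair $(b,z)$ drawn from the conditional law under $\varrho$. Each observation is kept with overall probability $\kappa/2$, and given the set of kept indices, the completed points are independent with law $\varrho$. By Chernoff's bound, at least $n\kappa/4$ points are kept except with probability $e^{-n\kappa/16}\le e^{-L/16}$. Use them to form $L/(4\kappa)$ disjoint blocks of size $m$.

For a block $y_1,\dots,y_m$ put
\[
e(\tau)=\frac1m\sum_iu_\tau(y_i)v(y_i)-(T^E-S)u_\tau.
\]
This is an average of independent centered vectors of $\Sigma$-norm at most $2\eta$. Call the block \emph{good} if
\begin{equation}\label{eq:goodblock}
Q\{\|e(\tau)\|_\Sigma>\gamma\kappa/4\}\le\beta
\quad\text{and}\quad
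Y:=\int\ip{e}{w}\,dP\le2\eta.
\end{equation}
For fixed $\tau$, the deviation has probability at most $2\exp(-m\gamma^2/(128D^2U^2))\le\beta\kappa/64$. So the first condition fails with probability at most $\kappa/64$. The variable $Y$ is centered and $|Y|\le2\eta/\kappa$. Markov's inequality for $Y+2\eta/\kappa$ gives $\PP(Y\le2\eta)\ge\kappa/(1+\kappa)\ge\kappa/2$. Each block is thus good with probability at least $\kappa/4$, and a good block exists except with probability $e^{-L/16}$.

Take a good batch and a good block, and round each $v(y_i)$ to $\cN$. This defines an index $\theta$. Rounding changes the correction by at most $U\kappa^2\le\gamma\kappa/4$ in $\Sigma$-norm, and by at most $U\kappa\le\eta$ in Euclidean norm. Adding these errors to \eqref{eq:goodbatch} and \eqref{eq:goodblock} proves (b). Only a union bound is used here, so the batch and the block need not be independent. \qed

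\subsection{Proof of Theorem~\ref{thm:valid}}
Let $E_t$ be the set from Theorem~\ref{thm:op} at step $t$, and let $\chi_t(\tau)=\ind\{o_j\in E_j\text{ for all }j<t\}$. Let $P_t$ be the law of the node at step $t$ under $\pi$. With $\bar\nu_t=\nu_t/\nu_t(\cO)$, define
\[
Q_1=P_1,\qquad Q_{t+1}=\tfrac12\big(P_{t+1}+Q_t\otimes\bar\nu_t\big).
\]
Choose $\theta_H,\dots,\theta_1$ in this order. Once $\theta_{t+1},\dots,\theta_H$ are chosen, the functions $u_\tau$ at step $t$ depend only on samples at later steps. We may therefore apply Theorem~\ref{thm:op} conditionally on those samples, with $P=P_t$, $Q=Q_t$ and $w=\chi_tq$. Let $\theta_t$ be the first index satisfying (b). Except with the stated probability, (a) and (b) hold at all steps and $\|\hat q_1-q_1\|\le\kappa$.

\textbf{Rejection is rare.} Let $r_t=1+2\gamma(H+1-t)\le2$. Call a node at step $t\le H$ \emph{regular} if it is accepted and $g_t(\tau)\in r_tG_t$. All nodes at step $H+1$ count as regular, and they satisfy $F(\tau)\one\in G_{H+1}$. Let $s_t$ be the $Q_t$-measure of the irregular nodes.

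Suppose $\tau$ lies outside the exceptional sets in (a) and (b), and that
\begin{equation}\label{eq:children}
\nu_t\{o:(\tau,o)\text{ is irregular}\}\le\gamma/U.
\end{equation}
Split $T_t^{E_t}u_\tau$ according to whether $(\tau,o)$ is regular. Apply Lemma~\ref{lem:stable} to the function equal to $g_{t+1}(\tau,o)$ when $o\in E_t$ and $(\tau,o)$ is regular, and to zero otherwise. It shows that the regular part lies in $r_{t+1}G_t\cap\cV_t$ and has norm at most $2\Lambda$. The other part has norm at most $\gamma$ by \eqref{eq:children}. Also $\|T_{\theta_t}u_\tau-T_t^{E_t}u_\tau\|\le\gamma$ by (b). Since $G_t$ is convex and contains the unit ball,
\[
T_{\theta_t}u_\tau\in r_tG_t,\qquad\|T_{\theta_t}u_\tau\|\le2\Lambda+2\gamma\le3\Lambda.
\]
By (a), (b) and \eqref{eq:bias}, $\|T_{\theta_t}u_\tau-\hat Tu_\tau\|_\Sigma\le\gamma\kappa+2\eta\le3\eta$. So $\tau$ is regular.

Markov's inequality for the failure of \eqref{eq:children} now gives
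\[
s_t\le3\beta+\frac{U\Gamma}{\gamma}\,(Q_t\otimes\bar\nu_t)(\text{irregular})\le3\beta+4HU\Gamma\,s_{t+1}.
\]
Since $s_{H+1}=0$, we get $s_t\le3\beta(4HU\Gamma)^H=\kappa^2/6$. As $P_t\le2Q_t$, the rejected nodes have $P_t$-measure at most $\kappa^2/3$.

\textbf{Telescoping.} Put $Y_t=\E^\pi[\chi_t\ip{g_t}{q}]$. By \eqref{eq:bellman}, $Y_{t+1}=\E^\pi[\chi_t\ip{T_t^{E_t}u_\tau}{q}]$. Part (b), together with \eqref{eq:crude} at the rejected nodes, gives
\[
Y_t-Y_{t+1}\le4\eta+\frac{3DU}{\kappa}\cdot\frac{\kappa^2}{3}=5\eta.
\]
Because $F\ge0$, we have $Y_{H+1}=\E^\pi[\chi_{H+1}F]\le J(\pi,F)$. Therefore
\[
\lJ(\pi,F)\le\ip{g_1}{\hat q_1}\le Y_1+3\Lambda\kappa\le J(\pi,F)+6H\eta.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:eval}}
Condition on the success of Lemma~\ref{lem:sketch}. Consider a round that starts with accurate lists, each containing a blank. Below, $|\Theta|$ denotes the largest size of an index set over the $H$ steps.

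\textbf{The good event.} We require the following.
\begin{itemize}
\item[(G1)] The conclusion of Theorem~\ref{thm:valid} holds for all queries, and $\|\hat q_1-q_1\|\le\kappa$.
\item[(G2)] For every query, step $t$ and choice of $\theta_{t+1},\dots,\theta_H$, the first sample satisfies Theorem~\ref{thm:op}(a) with $Q=P_t$.
\item[(G3)] For both selected payoffs and every $t$, the second sample satisfies Theorem~\ref{thm:op}(b) with $P=Q=P_t$ and $w=-\alpha_tq$.
\item[(G4)] Every proposed anchor is accurate.
\end{itemize}
For fixed indices, the functions in (G2) are independent of the first sample at step $t$. The objects in (G3) and (G4) are fixed before the corresponding episodes are drawn. Theorems~\ref{thm:op} and \ref{thm:valid} and Lemma~\ref{lem:pinelis} thus bound the total failure probability by an absolute constant times
\[
H|\cQ|\,|\Theta|^H\beta^{-1}e^{-Lm/8}+H|\cQ|\,e^{-L/32}+Hp\,|\Theta|\,e^{-Lm/(8k)}.
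\]
We have $\log|\Theta|=O(mp\iota)$ and $\log(1/\beta)\le m$. By the choice of $L$, the failure probability is at most $1/(8Hk)$. Assume (G1)--(G4) from now on.

\textbf{If the round stops, the estimates are correct.} Apply (G1) to $F$ and to $1-F$ and use the stopping condition. This gives
\[
\lJ(\pi,F)-6H\eta\le J(\pi,F)\le1-\lJ(\pi,1-F)+6H\eta\le\lJ(\pi,F)+\eps+6H\eta.
\]
Since $6H\eta\le\eps/2$, we get $|\hat J-J|\le\eps$.

\textbf{Otherwise some Bellman error is large.} For one of the two selected payoffs, which we call $F$, we have $J(\pi,F)-\lJ(\pi,F)>\eps/2$. Along a trajectory of $\pi$, let $t^*$ be the step of the first rejected node, or $H+1$ if there is none. By \eqref{eq:bellman},
\[
\sum_{t=1}^H\E^\pi\big[\alpha_t\ip{T_tu_\tau-g_t}{q}\big]=\E^\pi\ip{g_{t^*}}{q}-\ip{g_1}{q_1}.
\]
At step $t^*$ the quantity $\ip{g_{t^*}}{q}$ equals $1$ or $F$, so it is at least $F$. Also $\ip{g_1}{q_1}\le\lJ(\pi,F)+\eta$. Hence some step $t$ satisfies
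\begin{equation}\label{eq:large}
\E^\pi\big[\alpha_t\ip{T_tu_\tau-g_t}{q}\big]>\frac{\eps}{2H}-\eta.
\end{equation}

\textbf{A large Bellman error yields a new direction.} Changing the policy of the blank anchors leaves $\Sigma$ and $S$ unchanged. Let $E'$ be the set of Theorem~\ref{thm:op} for the modified list. At least one of its $k$ anchors has policy $\pi$, so $\PP^\pi(o_t\notin E')\le k\kappa$. Replacing $T_t$ by $T_t^{E'}$ in \eqref{eq:large} therefore costs at most $Uk\kappa\le\eta$. Let $\theta$ be the index from (G3), and put $\Delta=\Delta_{t,\theta}$. Then
\[
\E^\pi\ip{\Delta}{q}>\frac{\eps}{2H}-6\eta.
\]
At accepted nodes outside a set of $P_t$-measure $3\beta$, (G3), \eqref{eq:bias}, (G2) and \eqref{eq:accept} give
\[
\|\Delta\|_\Sigma\le\|T'_\theta u_\tau-T^{E'}u_\tau\|_\Sigma+\|T^{E'}u_\tau-Su_\tau\|_\Sigma+\|Su_\tau-\hat Tu_\tau\|_\Sigma+\|\hat Tu_\tau-g_t\|_\Sigma\le6\eta.
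\]
At rejected nodes $\Delta=0$. By \eqref{eq:crude}, inserting the indicator from \eqref{eq:weights} costs at most $9\beta DU/\kappa\le\eta$. So the coordinates $f_1,\dots,f_p$ of \eqref{eq:weights} satisfy
\[
6\eta\sum_{i=1}^p\big(\Sigma^{-1/2}\,\E^\pi[f_iq]\big)_i>\frac{\eps}{2H}-7\eta\ge12p\eta,
\]
where the last step uses \eqref{eq:eta}. Thus $\|\E^\pi[f_iq]\|_{\Sigma^{-1}}\ge2$ for some $i$. By (G4), the anchor that is added is accurate and has $\|\hat x\|_{\Sigma^{-1}}\ge2-1/\sqrt k\ge1$.

\textbf{Number of rounds.} Adding this anchor multiplies $\det\Sigma$ by $1+\|\hat x\|_{\Sigma^{-1}}^2\ge2$. A list with $j\le k$ added anchors therefore satisfies
\[
2^j\le\det(\Sigma/\kappa^2)\le(1+k/\kappa^2)^p<2^k.
\]
So every list keeps a blank, and the run stops within $Hk$ rounds. Counting the failure of Lemma~\ref{lem:sketch}, a run is correct for all queries with probability at least $3/4$. By Hoeffding's inequality, a majority of $O(\log(1/\delta))$ runs are correct with probability at least $1-\delta$. In that case all medians are correct.

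\textbf{Number of episodes.} A run uses at most $4H^2kn$ episodes. We have $p,k,D=\tilde O(\Lambda^2)$ and $\log(1/\beta)=\tilde O(H)$. Consequently
\[
m=\tilde O(A^2H^3\Lambda^6),\qquad1/\kappa=\tilde O(AH\Lambda^5/\eps),\qquad L=\tilde O(\log|\cQ|+H\Lambda^2+\Lambda^4).
\]
Substituting into $n=Lm/\kappa^2$ gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{The systems.} Put $s=16\zeta\eps\le\zeta$. A system is indexed by a key $\omega\in\{0,1\}^{\ell\times M}$. Each episode starts in an active phase, during which $o_t$ is a fresh uniform context in $[M]$. The four actions are the two guesses $0$ and $1$, \emph{inspect}, and \emph{quit}. A guess at step $t$ is correct if it equals $\omega(t,o_t)$.

The active phase ends upon inspecting, upon quitting, or after $\ell$ guesses. After inspecting or after $\ell$ guesses, the next observation is a bit, marked as different from a context. Its mean is $1/2-s$ if all guesses so far were correct, and $1/2$ otherwise. All other observations after the active phase are $\bot$.

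The reward is $1$ if $\ell$ guesses are made, and $0$ otherwise. The risk equals the bit after $\ell$ guesses, $1$ after inspecting, and $1/2-2\zeta$ after quitting. The threshold is $\bar C_1=1/2-\zeta$, so quitting at once has margin $\zeta$. The class $\Pi$ consists of this policy and the $2^{\ell M}$ policies that guess according to a fixed key.

\textbf{The assumptions.} Assumption~\ref{as:act} holds with $A=4$. The probe observes $o_t$ and, if it is a context, inspects and reads the bit. It outputs the one-hot vector of five outcomes: a context followed by $0$, a context followed by $1$, the bit $0$, the bit $1$, and $\bot$.

A history is active, about to emit the bit, or finished. In the first two cases it is either correct so far or not. Consider a test with output in $[-1,1]$. In either of these two cases, its mean is some $v_0\in[-1,1]$ at incorrect histories and $v_0+2sv_1$ at correct ones. Here $|v_1|\le1$, because the two futures differ only in the bias of one bit. Give the two corresponding probe outcomes the coefficients $v_0+v_1$ and $v_0-v_1$, whose squares sum to at most $4$. Give $\bot$ the mean of the test at finished histories. The resulting link vector has norm at most $\sqrt{4+4+1}=3$.

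\textbf{A good output must guess the key.} For any policy, let $V$ be its value, $I$ its probability of inspecting, and $W_\omega$ its probability of making $\ell$ correct guesses. Then
\[
C_1-\bar C_1=I/2+2\zeta(V+I)-\zeta-sW_\omega.
\]
A feasible policy thus has $I\le4\zeta$ and $V\le1/2+8\eps W_\omega$. When $\zeta=1/4$, a policy with violation at most $\eps$ has $V\le1/2+8\eps W_\omega+2\eps$. Mixing the correct key with quitting gives $V^*\ge\zeta/(2\zeta-s)\ge1/2+4\eps$. In all three tasks, a successful output therefore has $W_\omega\ge1/8$. For large $C$, the threshold $w_0=(7/8)^\ell$ satisfies $w_0\le\zeta/4<1/8$.

\textbf{A fixed policy guesses few keys.} Let $\omega$ be uniform and $j=\lceil M/2\rceil$. The law of the contexts and actions in the active phase does not depend on $\omega$. Take $j$ independent episodes of the policy, drawing all $\ell$ contexts of each in advance. Let $d_t$ be the number of distinct contexts among them at step $t$. Given the episodes, the probability over $\omega$ that all of them contain $\ell$ correct guesses is at most $\prod_t2^{-d_t}$. Each of the $j$ contexts at a step is new with conditional probability at least $1/2$. Hence $\E_\omega W_\omega^j\le(3/4)^{j\ell}$, and
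\begin{equation}\label{eq:keys}
\PP_\omega(W_\omega>w_0)\le(6/7)^{\ell M/2}.
\end{equation}

\textbf{Change of measure.} Consider a learner that plays $\pi^1,\dots,\pi^K$ and outputs $\pi^{K+1}$. We may assume $K\le\ell M/(\zeta^3\eps^2)$. Let $\PP_0$ denote the system in which every bit is fair, and $\PP^\omega$ the system with key $\omega$. Under $\PP_0$ the learner's policies do not depend on a key. By \eqref{eq:keys} and averaging, there is a key $\omega$ with
\[
\PP_0\big(W_\omega(\pi^r)>w_0\text{ for some }r\le K+1\big)\le(K+1)(6/7)^{\ell M/2}\le(6/7)^{\ell M/4}.
\]
The last inequality holds for large $C$. Fix this key.

Stop the learner just before it uses or outputs the first policy with $W_\omega>w_0$. For task (iii), also stop it just before the first policy with $I>4\zeta$. Let $\mathcal E$ be the event that it is stopped at a policy with $W_\omega>w_0$. Success implies $\mathcal E$, so $\PP^\omega(\mathcal E)\ge2/3$. The event $\mathcal E$ is determined by the stopped transcript, in which we include the learner's random seed. By data processing, the divergence of the law of this transcript under $\PP^\omega$ from its law under $\PP_0$ satisfies
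\[
\mathrm{KL}\ge\tfrac23\log\frac1{\PP_0(\mathcal E)}-\log2\ge c\,\ell M.
\]
On the other hand, $\mathrm{KL}(\mathrm{Ber}(1/2-s)\,\|\,\mathrm{Ber}(1/2))\le4s^2$. By the chain rule, each episode before stopping contributes at most $4s^2(W_\omega+I)$. This is at most $4s^2$ in tasks (i) and (ii), and at most $20\zeta s^2$ in task (iii). So $K\ge c\,\ell M/(4s^2)$ in the first two tasks and $K\ge c\,\ell M/(20\zeta s^2)$ in the third. Substituting $s=16\zeta\eps$ and $\log|\Pi|\le2\ell M$ completes the proof. \qed

\subsection{Technical Details}
\begin{lemma}[Hoeffding inequality in Hilbert space \cite{pinelis}]\label{lem:pinelis}
If $X_1,\dots,X_n$ are independent centered vectors in a Hilbert space with $\|X_i\|\le b$, then for all $s>0$,
\[
\PP\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{ns^2}{2b^2}\Big).
\]
\end{lemma}

The next bound is a standard consequence of the fourth moment method; see \cite{hzz} for sharper results.

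\begin{lemma}[Small deviations]\label{lem:small}
If $X_1,\dots,X_n$ are independent centered real variables with $|X_i|\le b$, then $\PP(\sum_iX_i\le b)\ge1/16$.
\end{lemma}

\begin{proof}
Let $Y=\sum_iX_i$ and $\sigma^2=\E Y^2$. If $\sigma\le b$, Cantelli's inequality gives $\PP(Y>b)\le1/2$. Otherwise $\E Y^4\le3\sigma^4+b^2\sigma^2\le4\sigma^4$, and H\"older's inequality gives $\E|Y|\ge\sigma^3/(\E Y^4)^{1/2}\ge\sigma/2$. Since $Y$ is centered, its negative part has mean at least $\sigma/4$. By the Cauchy--Schwarz inequality this mean is at most $\sigma\,\PP(Y<0)^{1/2}$. Hence $\PP(Y<0)\ge1/16$.
\end{proof}

\end{document}
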